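# A Short Convergence Proof for Yuan's Null Space Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan showed that the two sided reduced Hessian method becomes one step q-superlinearly convergent when a second null space step is added to each iteration. We give a short direct proof. The assumptions are that the iterates converge to a regular point satisfying the second order sufficient condition, and that the Dennis–Moré condition holds along each of the two null space steps. This is the form in which Yuan's proof uses the condition. An example shows that it cannot be imposed on the total step alone.

## 1 Introduction

We consider the problem

$$\min f(x) \quad \text{subject to} \quad c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $m<n$. Write $g(x)=\nabla f(x)$ and $A(x)=(\nabla c_1(x),\ldots,\nabla c_m(x))$, and let $g_k$, $c_k$, $A_k$ denote values at the iterate $x_k$. The orthogonal projector onto the null space of $A(x)^T$ is

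$$P(x)=I-(A(x)^T)^+A(x)^T. \tag{1.2}$$

Both $(A(x)^T)^+$ and $P(x)$ are continuous wherever $A(x)$ has full column rank. Let the columns of $Z_k$ be any orthonormal basis of the null space of $A_k^T$, so that $Z_kZ_k^T=P(x_k)$.

An iteration of the two sided reduced Hessian method consists of a Newton step for the constraints and a quasi-Newton step in the null space. Under standard assumptions its rate is two step q-superlinear (Powell [8], Nocedal and Overton [7]). Examples of Byrd [2] and Yuan [9] show that the one step rate need not be superlinear. Yuan [10] recovered the one step rate by taking a second null space step with the same matrix and a new gradient.

The proof in [10] shows that the total step satisfies the SQP equations up to a small error. Three lemmas, one of which uses a least squares multiplier estimate, establish that the first null space step cancels the reduced gradient and the second cancels the cross term caused by the range space step. An $n\times n$ block matrix is then inverted.

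Our aim is to show that none of this is needed. We follow the error instead of the step. After the range space step, the error lies in the null space to first order. The first null space step keeps it there, and only the length of that step matters. The second null space step then removes the error.

The underlying idea, that the reduced gradient should be evaluated after the constraints have been corrected, is not new. It appears in the method of Coleman and Conn [4], which has one null space step per iteration. One step superlinear convergence for iterations of that type was proved by Byrd [3] and Gilbert [6]; see also the treatment of reduced Hessian methods in Bonnans et al. [1]. The comparison of a quasi-Newton step with a Newton step is due to Dennis and Moré [5]. Our contribution is to see that these ideas give Yuan's theorem in a few lines. No result from these works is assumed.

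Section 2 contains the algorithm and the proof. Section 3 gives an example concerning the assumption on the matrices.

## 2 The Algorithm and the Convergence Proof

Let $\bar B_k$ be a nonsingular matrix of order $n-m$. The algorithm of [10] computes

$$v_k=-(A_k^T)^+c_k, \tag{2.1}$$

$$h_k=Z_kp_k,\qquad \bar B_kp_k=-\bar g_k,\qquad \bar g_k=Z_k^Tg_k, \tag{2.2}$$

and then, at the point $\bar x_k=x_k+v_k+h_k$,

$$\hat h_k=Z_kq_k,\qquad \bar B_kq_k=-\hat g_k,\qquad \hat g_k=Z_k^TP(\bar x_k)g(\bar x_k). \tag{2.3}$$

The next iterate is $x_k+d_k$, where $d_k=v_k+h_k+\hat h_k$. As in [10], we study a sequence $x_k$ that converges to a point $x^*$ of the following kind.

**Assumption 2.1** *The functions $f$ and $c$ are twice continuously differentiable near $x^*$, the matrix $A(x^*)$ has full column rank, $c(x^*)=0$, and $g(x^*)=A(x^*)\lambda^*$ for some $\lambda^*\in\Re^m$. The matrix*

$$W^*=\nabla^2f(x^*)-\sum_{i=1}^m\lambda_i^*\nabla^2c_i(x^*)$$

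*is positive definite on the null space of $A(x^*)^T$.*

Put $M_k=Z_k^TW^*Z_k$. Every limit point of the bounded sequence $Z_k$ is an orthonormal basis of the null space of $A(x^*)^T$. Hence $M_k^{-1}$ exists and is bounded for large $k$.

**Assumption 2.2** *The Dennis–Moré condition holds along the null space steps:*

$$(\bar B_k-M_k)p_k=o(\|p_k\|),\qquad (\bar B_k-M_k)q_k=o(\|q_k\|). \tag{2.4}$$

If $Z_k\to Z^*$, then $M_k$ can be replaced in (2.4) by $(Z^*)^TW^*Z^*$. In particular, (2.4) holds when $\bar B_k$ converges to that matrix.

The corresponding assumption in [10], formula (2.12) there, needs interpretation, because as printed it multiplies a matrix of order $n-m$ by the $n$-vector $d_k$. It is invoked twice in that paper, in (2.15) and in the first line of (2.22), and these two uses are equivalent to the two relations in (2.4). Section 3 shows that the alternative reading, with $Z_k^Td_k$ in place of $d_k$, would make the theorem false.

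The following is Theorem 2.6 of [10].

**Theorem 2.3** *If $x_k\to x^*$ and Assumptions 2.1 and 2.2 hold, then*

$$\|x_k+d_k-x^*\|=o(\|x_k-x^*\|). \tag{2.5}$$

**Proof** Let $e_k=x_k-x^*$ and $\epsilon_k=\|e_k\|$. The gradient of the Lagrangian satisfies

$$\ell(x):=g(x)-A(x)\lambda^*=W^*(x-x^*)+o(\|x-x^*\|).$$

By (2.4), $M_kp_k=-\bar g_k+o(\|p_k\|)$ and $M_kq_k=-\hat g_k+o(\|q_k\|)$. Since $M_k^{-1}$ is bounded, this gives

$$p_k=O(\|\bar g_k\|),\qquad q_k=-M_k^{-1}\hat g_k+o(\|\hat g_k\|). \tag{2.6}$$

As $\bar g_k=Z_k^T\ell(x_k)=O(\epsilon_k)$, we have $p_k=O(\epsilon_k)$.

From $c_k=A_k^Te_k+o(\epsilon_k)$ and (1.2) we get $e_k+v_k=Z_kZ_k^Te_k+o(\epsilon_k)$. Adding $h_k$ gives

$$\bar x_k-x^*=Z_ku_k+o(\epsilon_k),\qquad\text{where } u_k=Z_k^Te_k+p_k=O(\epsilon_k). \tag{2.7}$$

In particular $\bar x_k\to x^*$, so $Z_k^TP(\bar x_k)=Z_k^TP(x_k)+o(1)=Z_k^T+o(1)$. Because $P(x)A(x)=0$,

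$$\hat g_k=Z_k^TP(\bar x_k)\,\ell(\bar x_k)=\big(Z_k^T+o(1)\big)\big(W^*Z_ku_k+o(\epsilon_k)\big)=M_ku_k+o(\epsilon_k). \tag{2.8}$$

Now (2.6) yields $q_k=-u_k+o(\epsilon_k)$. Adding $\hat h_k=Z_kq_k$ to (2.7), we obtain $x_k+d_k-x^*=o(\epsilon_k)$. **QED**

The same computation shows exactly how much accuracy is required of $\bar B_k$. The resulting criterion is analogous to the necessary and sufficient conditions in [5] and [6].

**Corollary 2.4** *Suppose that $x_k\to x^*$, that Assumption 2.1 holds, and that $h_k=O(\|x_k-x^*\|)$, which is the case if $\bar B_k^{-1}$ is bounded. Then (2.5) holds if and only if*

$$(\bar B_k-M_k)q_k=o(\|x_k-x^*\|).$$

**Proof** Relations (2.7) and (2.8) used Assumption 2.2 only through the bound $p_k=O(\epsilon_k)$, so they remain valid. Since $\hat g_k=-\bar B_kq_k$, they give

$$x_k+d_k-x^*=Z_k(u_k+q_k)+o(\epsilon_k)=Z_kM_k^{-1}(M_k-\bar B_k)q_k+o(\epsilon_k).$$

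The columns of $Z_k$ are orthonormal, and $M_k$ and $M_k^{-1}$ are bounded, so the claim follows. **QED**

## 3 An Example

We show that Assumption 2.2 cannot be replaced by

$$(\bar B_k-M_k)Z_k^Td_k=o(\|d_k\|), \tag{3.1}$$

even when $Z_k$ is constant and the matrices $\bar B_k$ are symmetric, bounded and uniformly positive definite. Write $x=(z,w)\in\Re^2\times\Re$ and consider

$$\min \tfrac12\|z\|^2\quad\text{subject to}\quad w=0. \tag{3.2}$$

Assumption 2.1 holds at $x^*=0$. Let $Z_k$ consist of the first two columns of the identity matrix, so that $M_k=I$.

Suppose that $x_k=(z_k,0)$ with $z_k\ne0$. Let $Q_k$ be the orthogonal projector of $\Re^2$ onto a line making the angle $\pi/4$ with $z_k$, and choose

$$\bar B_k=I-\tfrac12Q_k,\qquad\text{so that}\qquad \bar B_k^{-1}=I+Q_k.$$

The eigenvalues of $\bar B_k$ are $\frac12$ and $1$. Formulae (2.1)–(2.3) give

$$v_k=0,\qquad p_k=-(I+Q_k)z_k,\qquad \hat g_k=-Q_kz_k,\qquad q_k=2Q_kz_k.$$

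Therefore $Z_k^Td_k=-(I-Q_k)z_k$, and

$$(\bar B_k-M_k)Z_k^Td_k=\tfrac12Q_k(I-Q_k)z_k=0.$$

The next iterate is $x_{k+1}=(Q_kz_k,0)\neq 0$, so the construction can be repeated. Condition (3.1) holds with zero left hand side at every iteration, yet

$$\|x_{k+1}-x^*\|=\frac1{\sqrt2}\,\|x_k-x^*\|\qquad\text{for all }k.$$

The convergence is only linear.

In this example the errors of $\bar B_k$ along the two null space steps cancel in their sum, so (3.1) does not detect them. By Corollary 2.4, once the first null space step has length $O(\|x_k-x^*\|)$, it is the error along the second that decides whether the rate is superlinear.
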